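# SHORT CONVERGENCE PROOFS FOR THE PARAMETERIZED THREE-OPERATOR SPLITTING ALGORITHM AND ITS INERTIAL VERSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ and $B$ be maximally monotone operators on a Hilbert space, let $C$ be cocoercive, let $\alpha<2$, and suppose that $A+B+C+(2-\alpha)I$ has a zero. Zhang and Chen proved that the resolvent sequences of their parameterized three-operator splitting algorithm, with or without inertia, converge weakly to this zero under suitable bounds on the parameters. We give short proofs of both theorems, for parameter ranges that contain the original ones. In each case, one telescoping inequality shows that the errors are square summable, so the convergence is strong and no weak limit of the resolvent sequences has to be identified. For the inertial algorithm, a nonnegative energy replaces the usual inertial Krasnosel'skiĭ–Mann theory, and the inertial parameters need not be nondecreasing.

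**Keywords.** Cocoercive operator; Inertial algorithm; Least norm solution; Strong convergence; Three-operator splitting.

## 1. INTRODUCTION

Throughout, $H$ is a real Hilbert space and $I$ is its identity operator. The symbols $Fix$ and $Zer$ stand for sets of fixed points and of zeros. An operator $A:H\to2^H$ is monotone if $\langle x-y,u-v\rangle\ge0$ whenever $u\in Ax$ and $v\in Ay$, and maximally monotone if it also has no proper monotone extension. In the latter case its graph is closed and, for $\gamma>0$, the resolvent $J_{\gamma A}=(I+\gamma A)^{-1}$ is a nonexpansive map defined on all of $H$; see [1]. A map $C:H\to H$ is $\beta$-cocoercive, where $\beta>0$, if

$$\langle x-y,Cx-Cy\rangle\ge\beta\|Cx-Cy\|^2,\quad\forall x,y\in H.$$

Such a map is Lipschitz continuous.

Let $A$ and $B$ be maximally monotone, let $C$ be $\beta$-cocoercive, and let $\alpha<2$. We study the problem of

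$$\text{finding }x\in H\text{ such that }0\in Ax+Bx+Cx+\mu x,\qquad\mu:=2-\alpha>0.\tag{1.1}$$

This is the Tikhonov regularization of the inclusion $0\in Ax+Bx+Cx$.

In 2017, Davis and Yin [2] solved the unregularized inclusion by the case $\mu=0$ of the iteration

$$\begin{cases}x_k=J_{\gamma B}z_k,\\ y_k=J_{\gamma A}\big((2-\gamma\mu)x_k-z_k-\gamma Cx_k\big),\\ z_{k+1}=z_k+\lambda_k(y_k-x_k).\end{cases}\tag{1.2}$$

In 2019, Cui, Tang and Yang [3] added inertia to that method. Wang and Wang [4] studied (1.2) in Euclidean spaces with $C=0$, $\gamma=1$ and $\mu>0$. In 2021, Zhang and Chen [5] introduced (1.2) for problem (1.1). Their main theorem [5, Theorem 3.1] states that $\{x_k\}$ and $\{y_k\}$ converge weakly to the solution $x^*$ and that $Cx_k\to Cx^*$. Their second convergence theorem [5, Theorem 4.1] treats the inertial version. Following [2, 3], they prove that the iteration map is averaged, quote a Krasnosel'skiĭ–Mann theorem, and identify the weak cluster points of $\{x_k\}$ by a closedness theorem for several monotone operators.

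The simplest earlier route that we know for (1.2) is that of Aragón-Artacho and Torregrosa-Belén [6, Theorems 3.3 and 3.6], applied to the cocoercive operator $C+\mu I$; see also Dao and Phan [7]. It avoids averagedness. After a Fejér inequality and a residual estimate, it passes to weak limits in the graph of an auxiliary operator on $H^3$, whose maximality comes from a sum theorem. A further estimate gives $Cx_k\to Cx^*$, and demiregularity finally gives $x_k\to x^*$. Thus strong convergence in (1.2) is already known. That argument also yields weak convergence for $\mu=0$, a case which lies outside the theorems of [5] and is not treated here.

For the inertial version, [3] and [5] rely on a theorem of Boţ, Csetnek and Hendrich [8, Theorem 5], which builds on Alvarez and Attouch [9]. Maulén, Fierro and Peypouquet [10] later gave a streamlined analysis. The proofs in [8, 10] use an energy with a negative term and assume nondecreasing inertial parameters. They need one argument to show that the energy decreases, a second to bound it from below, and a third, on a second-order difference inequality, to obtain convergence of the distances to fixed points.

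We shorten these proofs in two ways.

* We obtain strong convergence first. Polarizing the term contributed by $\mu I$ puts $\|x_k-x^*\|^2+\|y_k-x^*\|^2$ into the Fejér inequality, and summation gives all three assertions of [5, Theorem 3.1]. The product space, the weak limits in graphs, the separate estimate for $Cx_k$ and demiregularity are not needed.
* With inertia, we replace the squared distance to a fixed point by a maximum of sums of two squares. This energy is nonnegative by definition and satisfies the same first-order inequality, so the same summation applies.

Section 2 proves two standard facts. Section 3 treats algorithm (1.2) and the least norm solution, and Section 4 treats the inertial algorithm. No result of [5] is used.

## 2. PRELIMINARIES

The first lemma is Opial's classical argument [11]. We need it only for the weak convergence of the auxiliary sequence $\{z_k\}$.

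**Lemma 2.1.** *Let $R:H\to H$ be $\kappa$-cocoercive with $Zer(R)\ne\emptyset$. Suppose that $Rw_k\to0$ and that $\lim_k\|w_k-p\|$ exists for every $p\in Zer(R)$. Then $\{w_k\}$ converges weakly to a zero of $R$.*

*Proof.* The sequence is bounded. If $w_{k_j}\rightharpoonup q$, then passing to the limit in
$$\kappa\|Rw_{k_j}-Rq\|^2\le\langle Rw_{k_j}-Rq,w_{k_j}-q\rangle$$
gives $Rq=0$. For two weak cluster points $q$ and $q'$, the sequence $\|w_k-q'\|^2-\|w_k-q\|^2$ therefore converges, and hence so does $\langle w_k,q-q'\rangle$. Thus $\langle q,q-q'\rangle=\langle q',q-q'\rangle$, that is, $q=q'$. $\square$

The second lemma gives a sufficient condition for (1.1) to be solvable.

**Lemma 2.2.** *If $A+B$ is maximally monotone, then (1.1) has a solution.*

*Proof.* By cocoercivity, $I-\beta C$ is nonexpansive. For $\tau=\beta/(1+\beta\mu)$, the map $I-\tau(C+\mu I)=(I-\beta C)/(1+\beta\mu)$ is therefore a contraction. So is $J_{\tau(A+B)}\circ(I-\tau(C+\mu I))$, and its fixed point solves (1.1). $\square$

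## 3. ALGORITHM AND CONVERGENCE ANALYSIS

**3.1. The parameterized algorithm.** The following conditions are in force from now on.

Condition (i) $A$ and $B$ are maximally monotone, and $C$ is $\beta$-cocoercive.

Condition (ii) $\mu=2-\alpha>0$, and (1.1) has a solution $x^*$.

The solution is unique because $A+B+C+\mu I$ is strongly monotone.

**Remark 3.1.** Solvability of (1.1) is part of the conclusion of [5, Theorems 3.1 and 4.1], so no weaker existence hypothesis is possible. In [5] it is supplied by the assumption $0\in\operatorname{ri}(\operatorname{dom}A-\operatorname{dom}B)$ of Lemma 3.2 there, whose only role is to make $A+B$ maximally monotone. (In infinite dimensions, ri should be read as the strong relative interior; see [1, Chapter 25].) Lemma 2.2 covers that setting.

**Algorithm 3.1.** Choose $z_0\in H$, $\gamma>0$ and positive numbers $\lambda_k$. For $k=0,1,\dots$, compute $x_k$, $y_k$ and $z_{k+1}$ by (1.2).

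Define

$$X:=J_{\gamma B},\qquad Y:=J_{\gamma A}\circ\big((2-\gamma\mu)X-I-\gamma C\circ X\big),\qquad R:=X-Y,\qquad T:=I-R.$$

Then $T$ is the operator of [5], $Fix(T)=Zer(R)$, and the algorithm reads $z_{k+1}=z_k-\lambda_kRz_k$. Fixed points correspond to solutions in the usual way [2].

**Lemma 3.1.** *The set $Fix(T)$ is nonempty, and $Xp=Yp=x^*$ for every $p\in Fix(T)$.*

*Proof.* By the definition of the resolvents, $Xp=Yp=x$ means that

$$p-x\in\gamma Bx\quad\text{and}\quad x-p\in\gamma(Ax+Cx+\mu x).$$

For a given $x$, such a $p$ exists exactly when $x$ solves (1.1). $\square$

**3.2. Convergence analysis.** Put

$$\kappa:=1-\frac{\gamma}{4\beta}-\frac{\gamma\mu}{4}.$$

**Lemma 3.2.** *Let $z,z'\in H$, and put $a=Xz-Xz'$ and $b=Yz-Yz'$, so that $Rz-Rz'=a-b$. Then*

$$\langle a-b,z-z'\rangle\ge\kappa\|a-b\|^2+\frac{\gamma\mu}{4}\|a+b\|^2.\tag{3.1}$$

*In particular, $R$ is $\kappa$-cocoercive if $\kappa>0$.*

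*Proof.* Write $h=z-z'$ and $v=CXz-CXz'$. The monotonicity of $B$ and of $A$ gives

$$\langle a,h-a\rangle\ge0,\qquad\langle b,(2-\gamma\mu)a-h-\gamma v-b\rangle\ge0.$$

The sum of these inequalities is

$$\langle a-b,h\rangle\ge\|a-b\|^2+\gamma\langle b,v\rangle+\gamma\mu\langle a,b\rangle.\tag{3.2}$$

To obtain (3.1), insert

$$\langle b,v\rangle\ge\beta\|v\|^2-\langle a-b,v\rangle\ge-\frac{\|a-b\|^2}{4\beta}\quad\text{and}\quad\langle a,b\rangle=\frac{\|a+b\|^2-\|a-b\|^2}{4}.\qquad\square$$

Inequality (3.2) is [6, Lemma 3.2] for the operator $C+\mu I$, and the bound on $\langle b,v\rangle$ is also used in [6]. The shortcut comes from keeping the last term of (3.1). A term that could serve the same purpose appears in [5, (3.8)], but is discarded there.

**Theorem 3.1.** *Assume Conditions (i) and (ii), and let $0<\underline\lambda\le\lambda_k\le\overline\lambda<2\kappa$ for all $k$. Then the sequences of Algorithm 3.1 satisfy:*

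(1) *$\sum_k\big(\|x_k-x^*\|^2+\|y_k-x^*\|^2\big)<\infty$. In particular, $x_k\to x^*$, $y_k\to x^*$ and $Cx_k\to Cx^*$ strongly.*

(2) *$\{z_k\}$ converges weakly to some $z^*\in Fix(T)$, and $J_{\gamma B}z^*=x^*$.*

*Proof.* Let $p\in Fix(T)$ and $c=\underline\lambda\min\{2\kappa-\overline\lambda,\gamma\mu/2\}>0$. Apply (3.1) to $z_k$ and $p$, for which $a=x_k-x^*$ and $b=y_k-x^*$. Using the parallelogram law in the last step, we get

$$\begin{aligned}\|z_k-p\|^2-\|z_{k+1}-p\|^2&=2\lambda_k\langle x_k-y_k,z_k-p\rangle-\lambda_k^2\|x_k-y_k\|^2\\&\ge\lambda_k(2\kappa-\lambda_k)\|x_k-y_k\|^2+\frac{\lambda_k\gamma\mu}{2}\|x_k+y_k-2x^*\|^2\\&\ge2c\big(\|x_k-x^*\|^2+\|y_k-x^*\|^2\big).\end{aligned}\tag{3.3}$$

Summation over $k$ and the continuity of $C$ prove (1). Moreover, $\|z_k-p\|$ is nonincreasing and $Rz_k=x_k-y_k\to0$, so Lemmas 2.1 and 3.1 give (2). $\square$

The main theorem of Zhang and Chen [5, Theorem 3.1] is contained in the following special case, which includes the existence of the weak limit $z^*$.

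**Corollary 3.1.** *Assume Conditions (i) and (ii). Let $\bar\varepsilon\in(0,\frac12)$ and*

$$0<\gamma<\min\Big\{2\beta\bar\varepsilon,\frac{2\bar\varepsilon}{2-\alpha}\Big\}.\tag{3.4}$$

*If $\lambda_k\in(0,2-2\bar\varepsilon)$ and $\inf_k\lambda_k>0$, then the conclusions of Theorem 3.1 hold.*

*Proof.* By (3.4), $\kappa>1-\bar\varepsilon$. Take $\overline\lambda=2-2\bar\varepsilon$. $\square$

**Remark 3.2.** The convergence assertions of Theorem 3.1, apart from the summability, extend to the wider relaxation range of [6], namely $\lambda_k\in(0,2\kappa]$ with $\sum_k\lambda_k(2\kappa-\lambda_k)=\infty$. Put $r_k=Rz_k$. Applying (3.1) to $z_k$ and $z_{k+1}$ gives $2\langle r_k-r_{k+1},r_k\rangle\ge\|r_k-r_{k+1}\|^2$, that is, $\|r_{k+1}\|\le\|r_k\|$. The first inequality in (3.3) then shows that $\|z_k-p\|$ is nonincreasing and $r_k\to0$. Finally, (3.1) gives $\frac{\gamma\mu}{4}\|x_k+y_k-2x^*\|^2\le\|r_k\|\|z_0-p\|\to0$, and Lemma 2.1 applies as before.

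**3.3. The regularization.** For completeness, we recover the least norm property in [5, Theorem 3.2]. The result is classical, and the Cauchy argument below goes back to Crandall and Pazy [12]. Write $x^\mu$ for the solution of (1.1).

**Theorem 3.2.** *Assume Condition (i). Suppose that $A+B$ is maximally monotone and $Zer(A+B+C)\neq\emptyset$. As $\mu\downarrow0$, the points $x^\mu$ converge strongly to the unique element $\bar x$ of least norm in $Zer(A+B+C)$.*

*Proof.* The points $x^\mu$ exist by Lemma 2.2. Let $x^0$ denote any zero of $A+B+C$. For $\mu>\eta\ge0$, monotonicity gives

$$0\ge2\langle x^\mu-x^\eta,\mu x^\mu-\eta x^\eta\rangle=(\mu+\eta)\|x^\mu-x^\eta\|^2+(\mu-\eta)\big(\|x^\mu\|^2-\|x^\eta\|^2\big),$$

and hence

$$\|x^\mu-x^\eta\|^2\le\|x^\eta\|^2-\|x^\mu\|^2.\tag{3.5}$$

Thus $\|x^\mu\|$ is bounded by $\|x^0\|$ and is nondecreasing as $\mu\downarrow0$. By (3.5), $x^\mu$ satisfies the Cauchy criterion and has a limit $\bar x$. Since $C$ is continuous and $A+B$ has a closed graph, $\bar x\in Zer(A+B+C)$. Taking $\eta=0$ and $\mu\downarrow0$ in (3.5) gives $\|\bar x\|^2+\|\bar x-x^0\|^2\le\|x^0\|^2$ for every zero $x^0$. $\square$

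In particular, fix $\gamma$, let $\alpha_n\uparrow2$, and let $z_n^*$ be a fixed point of the operator $T$ belonging to $\alpha_n$. Then $J_{\gamma B}z_n^*\to\bar x$ by Lemma 3.1. If also $z_n^*\to z^*$, then $J_{\gamma B}z^*=\bar x$ by continuity.

## 4. THE INERTIAL ALGORITHM

**4.1. The inertial algorithm and its convergence.** We keep the notation of Section 3.

**Algorithm 4.1.** Choose $z_{-1},z_0\in H$, $\gamma>0$, $\lambda_k>0$ and $\delta_k\ge0$. For $k=0,1,\dots$, compute

$$\begin{cases}w_k=z_k+\delta_k(z_k-z_{k-1}),\\ x_k=Xw_k,\quad y_k=Yw_k,\\ z_{k+1}=w_k+\lambda_k(y_k-x_k).\end{cases}$$

Write $d_k=z_k-z_{k-1}$ and $g_k=\lambda_k(x_k-y_k)$, so that $d_{k+1}=\delta_kd_k-g_k$. For $p\in Fix(T)$, define

$$\Phi_k(t):=\|z_k+td_k-p\|^2+t^2\|d_k\|^2.$$

Measuring distance from an extrapolated point $z_k+td_k$ is a familiar device for momentum methods; see, for example, [13]. We use a whole interval of values of $t$ at once, a step that we have not seen elsewhere.

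**Lemma 4.1.** *For every $t\ge0$,*

$$\Phi_{k+1}(t)\le\Phi_k\big((1+t)\delta_k\big)-(1+t)\big[2\langle g_k,w_k-p\rangle-(1+t+2t^2)\|g_k\|^2\big].$$

*Proof.* Put $e=\delta_kd_k$, $g=g_k$ and $u=w_k-p+te$. Then

$$\Phi_{k+1}(t)=\|u-(1+t)g\|^2+t^2\|e-g\|^2,\qquad\Phi_k\big((1+t)\delta_k\big)=\|u\|^2+(1+t)^2\|e\|^2.$$

The first quantity minus the second equals

$$-2(1+t)\langle g,w_k-p\rangle+(1+2t+2t^2)\|g\|^2-(1+2t)\big(\|e\|^2+2t\langle e,g\rangle\big).$$

Now use $\|e\|^2+2t\langle e,g\rangle\ge-t^2\|g\|^2$ and $1+2t+2t^2+(1+2t)t^2=(1+t)(1+t+2t^2)$. $\square$

For $\delta\in[0,1)$, set

$$s:=\frac{\delta}{1-\delta},\qquad K:=1+s+2s^2=1+\frac{\delta(1+\delta)}{(1-\delta)^2}.$$

**Theorem 4.1.** *Assume Conditions (i) and (ii). Let $0\le\delta_k\le\delta<1$ and $0<\underline\lambda\le\lambda_k\le\overline\lambda<2\kappa/K$ for all $k$. Then the sequences of Algorithm 4.1 satisfy conclusions (1) and (2) of Theorem 3.1.*

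*Proof.* Let $p\in Fix(T)$ and $c=\underline\lambda\min\{2\kappa-K\overline\lambda,\gamma\mu/2\}>0$. As in (3.3), inequality (3.1) applied to $w_k$ and $p$ gives

$$D_k:=2\langle g_k,w_k-p\rangle-K\|g_k\|^2\ge2c\big(\|x_k-x^*\|^2+\|y_k-x^*\|^2\big).$$

Define the energy

$$E_k:=\max_{0\le t\le s}\Phi_k(t)\ge\|z_k-p\|^2.$$

If $0\le t\le s$, then $0\le(1+t)\delta_k\le(1+s)\delta=s$ and $1+t+2t^2\le K$. Since $D_k\ge0$, Lemma 4.1 gives $\Phi_{k+1}(t)\le E_k-D_k$ for all such $t$. Hence

$$E_k-E_{k+1}\ge2c\big(\|x_k-x^*\|^2+\|y_k-x^*\|^2\big),\tag{4.1}$$

and summation proves (1). In particular, $Rw_k\to0$ and $g_k\to0$.

By (4.1), $\{E_k\}$ converges and $\{z_k\}$ is bounded. Taking upper limits in $\|d_{k+1}\|\le\delta\|d_k\|+\|g_k\|$ gives $d_k\to0$. Therefore $w_k-z_k\to0$ and $E_k-\|w_k-p\|^2\to0$, so $\lim_k\|w_k-p\|$ exists. As $p\in Fix(T)$ was arbitrary, Lemmas 2.1 and 3.1 give (2). $\square$

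The next corollary contains [5, Theorem 4.1]. The assumptions made there that $\{\delta_k\}$ is nondecreasing and $\delta_1=0$ are not needed.

**Corollary 4.1.** *Assume Conditions (i) and (ii), and let (3.4) hold with $\bar\varepsilon\in(0,\frac12)$. Let $0\le\delta_k\le\delta<1$ and $\rho,\sigma>0$, and put $Q=\delta(1+\delta)+\delta\rho+\sigma$. If*

$$0<\underline\lambda\le\lambda_k\le(2-2\bar\varepsilon)\frac{\rho-\delta Q}{\rho(1+Q)}\quad\text{for all }k,$$

*then the conclusions of Theorem 4.1 hold.*

*Proof.* Put $\nu=K-1$. Then $Q>\nu(1-\delta)^2+\delta\rho$, and so

$$\begin{aligned}\rho(1+Q)-K(\rho-\delta Q)&=Q(\rho+K\delta)-\nu\rho\\&\ge\big(\nu(1-\delta)^2+\delta\rho\big)(\rho+\nu\delta)-\nu\rho\\&=\delta\big(\rho-(1-\delta)\nu\big)^2\ge0.\end{aligned}$$

Thus $\lambda_k\le(2-2\bar\varepsilon)/K$, and this bound is less than $2\kappa/K$ by (3.4). $\square$

**Remark 4.1.** The constant $K$ is known: it gives the threshold in [10, (18)], stated there for nondecreasing inertial parameters and convergent relaxation parameters. When $\delta=0$, we have $K=1$ and $E_k=\|z_k-p\|^2$, and (4.1) reduces to (3.3).

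**4.2. The regularization of the inertial algorithm.** Section 3.3 concerns only the solutions of (1.1) and the fixed points of $T$. Under the hypotheses of Theorem 3.2, it therefore applies unchanged to the limits given by Theorem 4.1. This recovers [5, Theorem 4.2], with the necessary hypothesis $Zer(A+B+C)\ne\emptyset$ made explicit and with the update direction in [5, Algorithm 4.2] read as $y_k-x_k$.
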